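# Adaptivity and Simplicity: A Short Proof of Universal Regret Bounds for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Lu and Zhang (2019) proved that one online algorithm can satisfy a worst-case regret bound and two data-dependent bounds at once. Their theorem gives $O(\sqrt T)$, $O(d\log T)$ and $O(\log T)$ regret for convex, exp-concave and strongly convex losses, without knowledge of the class. We give a short, self-contained proof of these three bounds, with the same assumptions and feedback and with smaller constants. The algorithm behind the proof maximizes three quadratic functions on the cone over the decision set and adds the maximizers with fixed weights. The analysis consists of completing a square and estimating one determinant. It needs no grid of learning rates, no exponential weights and no regret bound for another algorithm.

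## 1 Introduction

In online convex optimization (OCO), a learner picks points $x_1,\dots,x_T$ from a convex set $\mathcal D\subseteq\mathbb R^d$. After picking $x_t$, it pays $f_t(x_t)$ for a convex function $f_t$ selected by an adversary. Its performance is measured by the regret

$$R(T)=\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal D}\sum_{t=1}^T f_t(x).$$

The attainable regret depends on curvature. It is $O(\sqrt T)$ for general convex losses (Zinkevich, 2003), $O(d\log T)$ for exp-concave losses, and $O(\log T)$ for strongly convex losses (Hazan et al., 2007).

The classical methods must be told the class and its curvature parameter. Building on MetaGrad (van Erven and Koolen, 2016), Wang et al. (2019) removed this requirement. Their algorithm, Maler, knows the decision set, the horizon, and bounds on the diameter and the gradients. It sees one gradient per round. Their main theorem gives three simultaneous regret bounds, from which all three rates follow.

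Both the original proof and the later ones discussed below learn how much to trust each type of curvature, and must then analyze this second learning process. We show that constant weights suffice. Each of the three bounds says that a certain nonnegative potential stays within a budget, of order $T$, $d\log T$ or $\log T$. We divide each potential by its budget and add the results. A single decision cancels the first-order growth of this sum, and the remaining growth totals at most $3$. All three bounds follow at once.

This argument proves the guarantees of Wang et al. for a simpler algorithm, called Sol, which has the same inputs and feedback as Maler. For readers who need the bounds for Maler's own iterates, Appendix A gives a condensed, self-contained version of the original argument. The main text does not use it.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|w\|_H^2=w^\top Hw$. The gradient $\nabla f_t(x_t)$ is $g_t$, and $x_*$ minimizes $\sum_t f_t$ over $\mathcal D$. The column vector $(1,u)\in\mathbb R^{d+1}$ is $u$ preceded by a coordinate equal to $1$.

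## 2 Related Work

Most universal methods are ensembles of $O(\log T)$ experts. The proof of Wang et al. (2019) uses the regret bounds of two versions of gradient descent and of the online Newton step. It joins them by tilted exponential weights, and then rounds the best learning rate to a grid. Zhang et al. (2022) obtain the three rates without surrogate losses. They retain the three base analyses and grids of curvature parameters, and rely on a second-order bound for the meta algorithm (Gaillard et al., 2014).

A second line of work replaces the decision set by the cone over it. This device comes from Blackwell approachability (Gordon, 2006; Abernethy et al., 2011; Grand-Clément and Kroer, 2021). See Grand-Clément et al. (2026) for its history. Asgari (2026) uses it to adapt to strong convexity without a grid, coupling a quadratic leader to gradient descent through a wealth process. That work has no exp-concave guarantee.

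The closest work is that of Yang et al. (2027). They observe that both curved surrogates of Maler become convex quadratics on the cone, and they merge the two associated matrices by a parallel sum. This gives both logarithmic rates, but only $O(\sqrt{T\log T})$ for convex losses. To reach $O(\sqrt T)$, they learn an entropy-penalized weight between two regularizers. They analyze the resulting exponential potential by duality with the polar cone, and stabilize it with a doubling loop. Their method does not need the horizon, whereas Maler and Sol do.

We use the same cone as Yang et al. and, up to initialization and weighting, the same two matrices. Dimension-free logarithmic stability estimates also appear in their paper and in Asgari's. The log-determinant method is classical (Hazan et al., 2007). Combining guarantees by adding iterates is due to Cutkosky (2019), and a sum of normalized squared regrets underlies ML-Poly (Gaillard et al., 2014).

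Our contribution is to add three leaders on the cone, with the reciprocals of their budgets as weights. This makes the parallel sum, the learned weight, the exponential potential, the duality and the doubling loop unnecessary. We also obtain both logarithmic budgets from one determinant calculation, which is sharp enough to improve the constants of Wang et al.

## 3 Sol

This section fixes the setting, explains the idea, and states the algorithm and its guarantees.

### 3.1 Assumptions and Definitions

The set $\mathcal D$ is nonempty, closed and convex, and the losses are convex and differentiable. The two assumptions are those of Wang et al. (2019).

**Assumption 1.** $\|\nabla f_t(x)\|\le G$ for all $t$ and all $x\in\mathcal D$.

**Assumption 2.** $\|x-y\|\le D$ for all $x,y\in\mathcal D$.

**Definition 1.** A function $f$ is *$\lambda$-strongly convex* if $f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\frac\lambda2\|y-x\|^2$ for all $x,y\in\mathcal D$. It is *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave on $\mathcal D$.

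For $u\in\mathcal D$, put

$$\widetilde R(u)=\sum_{t=1}^T g_t^\top(x_t-u),\qquad V^\ell(u)=\sum_{t=1}^T\big(g_t^\top(x_t-u)\big)^2,\qquad V^s(u)=G^2\sum_{t=1}^T\|x_t-u\|^2 .$$

Convexity gives $R(T)\le\widetilde R(x_*)$.

In the algorithm and in the proof of Theorem 1 we take $0\in\mathcal D$ and $G=D=1$, so that $\|u\|\le1$ on $\mathcal D$. To arrange this, fix $x_0\in\mathcal D$, use the coordinates $(x-x_0)/D$, and divide the losses by $GD$. This divides $\widetilde R$ by $GD$, and it divides $V^\ell$ and $V^s$ by $G^2D^2$.

### 3.2 Motivation

A bound of the form $\widetilde R(u)\le\sqrt{b\,V(u)}$ is equivalent to

$$2\eta\widetilde R(u)-\eta^2V(u)\le b\qquad\text{for all }\eta\ge0. \tag{1}$$

Maler controls an expression of this type on a grid, with one expert for each value of $\eta$. To treat all values together, use the variable $w=\eta(1,u)$. It ranges over

$$\mathcal K=\{\eta(1,u):\eta\ge0,\ u\in\mathcal D\},$$

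which is a closed convex cone because $\mathcal D$ is compact and convex. Define the $d\times(d+1)$ matrix $P_t=[\,x_t,\ -I_d\,]$ and the vector $a_t=P_t^\top g_t$. Then

$$P_t(1,u)=x_t-u,\qquad a_t^\top(1,u)=g_t^\top(x_t-u). \tag{2}$$

For $V=V^\ell$ and for $V=V^s$, the left side of (1) is therefore a concave quadratic in $w$.

We take the regularized maximum of each quadratic as a potential. In round $t$, its first-order growth is $2a_t^\top w_t$, where $w_t$ is the current maximizer. By (2), this term vanishes if $w_t$ is a multiple of $(1,x_t)$.

Different potentials have different maximizers, so one decision cannot in general cancel each term separately. However, any positive combination of the maximizers is again in $\mathcal K$. Hence one decision can cancel the first-order growth of the same combination of the potentials.

### 3.3 The Algorithm

Let $T\ge2$. Sol (**s**um **o**f **l**eaders) keeps one leader for each $i\in\{c,\ell,s\}$, specified by matrices $M_t^i$ and a budget $b^i$.

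| Leader $i$ | $M_t^i$ | $b^i$ |
|---|---|---|
| $c$ (convex) | $0$ | $T$ |
| $\ell$ (exp-concave) | $a_t^\top$ | $3d\ln T$ |
| $s$ (strongly convex) | $P_t$ | $3\ln T$ |

For $t\ge0$, define

$$H_t^i=2I_{d+1}+\sum_{\tau=1}^t(M_\tau^i)^\top M_\tau^i,\qquad F_t^i(w)=2\sum_{\tau=1}^t a_\tau^\top w-\|w\|_{H_t^i}^2 .$$

> **Algorithm 1 (Sol).** For $t=1,\dots,T$:
>
> 1. Compute $w_t^i=\arg\max_{w\in\mathcal K}F_{t-1}^i(w)$ for $i\in\{c,\ell,s\}$.
> 2. Write $\sum_i w_t^i/b^i=\eta_t(1,x_t)$ with $\eta_t\ge0$ and $x_t\in\mathcal D$. If the sum is zero, take $x_t=0$.
> 3. Play $x_t$ and observe $g_t$.

The maximizers exist and are unique because $H_{t-1}^i\succeq2I$. Step 2 is possible because the sum lies in $\mathcal K$.

**Computational Complexity.** Each leader is a weighted projection onto $\mathcal K$. As in Wang et al. (2019), projections are taken to be exact. The remaining work is $O(d^2)$ per round, since $H_t^\ell$ changes by rank one and $H_t^s$ is a multiple of the identity outside its first row and column. Maler uses $O(d^2\log T)$ work and $O(\log T)$ projections onto $\mathcal D$. A projection onto $\mathcal K$ can cost more than one onto $\mathcal D$. It reduces to a one-dimensional convex search over $\eta$, in which each evaluation is a weighted projection onto $\mathcal D$.

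### 3.4 Theoretical Guarantees

**Theorem 1.** *Under Assumptions 1 and 2, for $T\ge2$ and every $u\in\mathcal D$, Sol satisfies all three bounds*

$$\widetilde R(u)\le2\sqrt3\,GD\sqrt T,$$

$$\widetilde R(u)\le3\sqrt{\big(V^\ell(u)+4G^2D^2\big)\,d\ln T},$$

$$\widetilde R(u)\le3\sqrt{\big(V^s(u)+4G^2D^2\big)\ln T}.$$

**Remark.** Put

$$\Lambda=2\ln\!\big(\sqrt3\,(\tfrac12\log_2T+3)\big),\qquad A=\Lambda+1+\ln T,\qquad B=\Lambda+10d\ln T.$$

The bounds in Theorem 1 of Wang et al. (2019) are

$$R(T)\le\min\Big\{2(1+\ln3)GD\sqrt T,\ \ 3\sqrt{V^\ell(x_*)B}+10GDB,\ \ 3\sqrt{V^s(x_*)A}+10GDA\Big\}. \tag{3}$$

Here we read their $\log T$ as $\ln T$, which gives a stronger statement than base $2$.

Theorem 1 with $u=x_*$ implies (3). For the first bound, $2\sqrt3<4<2(1+\ln3)$. For the other two, use $d\ln T\le B$ and $\ln T\le A$. Since $Q\ge1$ for $Q\in\{A,B\}$, we have

$$3\sqrt{(V+4G^2D^2)Q}\le3\sqrt{VQ}+6GD\sqrt Q\le3\sqrt{VQ}+10GDQ.$$

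When $T=1$, any decision has regret at most $GD$, so (3) holds in that case too.

**Corollary 2.** *In the setting of Theorem 1, if all losses are $\lambda$-strongly convex, then*

$$R(T)\le\frac{9G^2}{2\lambda}\ln T+6GD\sqrt{\ln T}.$$

*If all losses are $\alpha$-exp-concave and $\beta=\frac12\min\{\alpha,\frac1{4GD}\}$, then*

$$R(T)\le\frac{9}{2\beta}\,d\ln T+6GD\sqrt{d\ln T}.$$

**Remark.** These bounds are smaller than the corresponding bounds $\big(10GD+\frac{9G^2}{2\lambda}\big)A$ and $\big(10GD+\frac9{2\beta}\big)B$ of Wang et al. The algorithm uses neither $\lambda$ nor $\alpha$.

## 4 Regret Analysis

Define the potential and the one-round cost of leader $i$ by

$$\Phi_t^i=\max_{w\in\mathcal K}F_t^i(w),\qquad q_t^i=a_t^\top(H_{t-1}^i)^{-1}a_t .$$

Note that $\Phi_0^i=0$ and $\Phi_t^i\ge F_t^i(0)=0$. We first bound the potentials by the costs, and then bound the costs by the budgets.

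### 4.1 Growth of the Potentials

**Lemma 1.** *For every round $t$,*

$$\sum_i\frac{\Phi_t^i-\Phi_{t-1}^i}{b^i}\le\sum_i\frac{q_t^i}{b^i}.$$

*Proof.* Fix $i$ and omit it from the notation. Let $w\in\mathcal K$. The optimality of $w_t$ gives $\nabla F_{t-1}(w_t)^\top(w-w_t)\le0$. Expanding the quadratic $F_{t-1}$ at $w_t$ and completing the square, we get

$$\begin{aligned}
F_t(w)&\le F_{t-1}(w)+2a_t^\top w\\
&\le\Phi_{t-1}-\|w-w_t\|_{H_{t-1}}^2+2a_t^\top(w-w_t)+2a_t^\top w_t\\
&\le\Phi_{t-1}+q_t+2a_t^\top w_t .
\end{aligned}$$

Maximize over $w$, divide by $b^i$, and sum over $i$. The last terms cancel, because Step 2 and (2) give

$$\sum_i\frac{a_t^\top w_t^i}{b^i}=\eta_t\,a_t^\top(1,x_t)=0.\qquad\blacksquare$$

### 4.2 Costs of the Leaders

**Lemma 2.** *For each $i\in\{c,\ell,s\}$, we have $\sum_{t=1}^Tq_t^i\le b^i$.*

*Proof.* We have $\|a_t\|^2=(g_t^\top x_t)^2+\|g_t\|^2\le2$ and $H_{t-1}^i\succeq2I$. Hence $0\le q_t^i\le1$, which settles the case $i=c$.

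Now fix $i\in\{\ell,s\}$ and omit it. Let $r$ be the number of rows of $M_t$, so $r=1$ for $\ell$ and $r=d$ for $s$. Put $N_t=M_tH_{t-1}^{-1}M_t^\top$. We claim that

$$\frac{\det H_t}{\det H_{t-1}}=\det(I_r+N_t)\ge(1+q_t)\Big(\frac{t+2}{t+1}\Big)^{r-1}. \tag{4}$$

The equality follows from $\det(I+XY)=\det(I+YX)$. For $\ell$, the inequality holds because $N_t=q_t$.

For $s$, the largest eigenvalue of $N_t$ is at least $g_t^\top N_tg_t=q_t$. It remains to show that every eigenvalue is at least $1/(t+1)$. Take a unit vector $v\in\mathbb R^d$ and put $w=(0,-v)$. Then $P_\tau w=v$ for all $\tau$, so $\|w\|_{H_{t-1}}^2=t+1$. The Cauchy–Schwarz inequality gives

$$1=(v^\top P_tw)^2\le(v^\top N_tv)(t+1),$$

which proves (4).

Every column of $M_t$ has norm at most $1$, so the diagonal entries of $H_T$ are at most $T+2$. By Hadamard's inequality, the determinant of a positive definite matrix is at most the product of its diagonal entries. Multiplying (4) over $t$ therefore gives

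$$(1+T/2)^{r-1}\prod_{t=1}^T(1+q_t)\le\frac{\det H_T}{\det H_0}\le(1+T/2)^{d+1}.$$

Since $q\le\log_2(1+q)$ on $[0,1]$ and $1+T/2\le T$, it follows that

$$\sum_{t=1}^Tq_t\le(d+2-r)\log_2T\le\tfrac32(d+2-r)\ln T .$$

The right side equals $3\ln T$ when $r=d$, and is at most $3d\ln T$ when $r=1$. $\blacksquare$

### 4.3 Proof of Theorem 1

Summing Lemma 1 over $t$ and applying Lemma 2 gives $\sum_i\Phi_T^i/b^i\le3$. Each term is nonnegative, so $\Phi_T^i\le3b^i$ for every $i$.

Fix $u\in\mathcal D$ and set $V^c(u)=0$. By (2) and $\|(1,u)\|^2\le2$, every $\eta\ge0$ satisfies

$$2\eta\widetilde R(u)-\eta^2\big(V^i(u)+4\big)\le F_T^i\big(\eta(1,u)\big)\le3b^i .$$

If $\widetilde R(u)\le0$, there is nothing to prove. Otherwise, take $\eta=\widetilde R(u)/(V^i(u)+4)$ to obtain

$$\widetilde R(u)\le\sqrt{3b^i\big(V^i(u)+4\big)} .$$

Substituting the three budgets and restoring $G$ and $D$ gives the three bounds. $\blacksquare$

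### 4.4 Proof of Corollary 2

Lemma 3 of Hazan et al. (2007) states that, under Assumptions 1 and 2, an $\alpha$-exp-concave loss $f$ satisfies

$$f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\tfrac\beta2\big(\nabla f(x)^\top(y-x)\big)^2\qquad\text{for all }x,y\in\mathcal D,$$

with $\beta$ as in the corollary. Set

$$(\mu,V,L)=\Big(\frac{\lambda}{2G^2},\,V^s(x_*),\,\ln T\Big)\qquad\text{or}\qquad(\mu,V,L)=\Big(\frac\beta2,\,V^\ell(x_*),\,d\ln T\Big)$$

in the strongly convex and exp-concave cases, respectively. Then $R(T)\le\widetilde R(x_*)-\mu V$, by Definition 1 in the first case and by the cited lemma in the second. Theorem 1 now gives

$$R(T)\le6GD\sqrt L+3\sqrt{VL}-\mu V\le6GD\sqrt L+\frac{9L}{4\mu}.\qquad\blacksquare$$

## 5 Conclusion and Future Work

The three bounds of Wang et al. (2019) follow from the single inequality $\sum_i\Phi_T^i/b^i\le3$. It is enforced by adding three leaders on a cone with weights fixed in advance. The horizon enters only through these weights. It would be interesting to find an equally short proof of the horizon-free guarantees of Yang et al. (2027).

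## A The Iterates of Maler

We prove (3) for Maler itself. The strategy is that of Wang et al. (2019) and van Erven and Koolen (2016), with the three expert analyses merged into one. As before, $G=D=1$, $0\in\mathcal D$ and $T\ge2$.

**The algorithm.** Each expert has a rate $\eta$, a prior $\pi$, and surrogate losses

$$h_t(y)=-\eta g_t^\top(x_t-y)+\eta^2v_t(y).$$

It starts at $y_1=0$. With $\nabla_t=\nabla h_t(y_t)$, the point $y_{t+1}$ is the projection of $y_t-Z_t^{-1}\nabla_t$ onto $\mathcal D$ in the norm $\|\cdot\|_{Z_t}$. The three types are as follows, where $\gamma=25/56$.

| Type | $v_t(y)$ | $Z_t$ |
|---|---|---|
| $c$ | $1$ | $\eta\sqrt t\,I$ |
| $\ell$ | $(g_t^\top(x_t-y))^2$ | $\gamma^{-1}I+\gamma\sum_{\tau\le t}\nabla_\tau\nabla_\tau^\top$ |
| $s$ | $\lVert x_t-y\rVert^2$ | $2\eta^2t\,I$ |

There is one expert of type $c$, with $\eta=1/(2\sqrt T)$ and $\pi=1/3$. Let $k=\lceil\frac12\log_2T\rceil$. Each other type has one expert for each $j=0,\dots,k$, with

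$$\eta=\frac{2^{-j}}5,\qquad\pi=\frac{k+2}{3(k+1)(j+1)(j+2)}\ge e^{-\Lambda}.$$

The priors sum to $1$. Put $W_t=\pi\exp\big(-\sum_{\tau\le t}h_\tau(y_\tau)\big)$. Maler plays the average $x_t$ of the experts' points $y_t$, with weights proportional to $\eta W_{t-1}$.

**Meta regret.** For $z=\eta g_t^\top(x_t-y_t)\ge-\frac12$, we have $e^{-h_t(y_t)}\le e^{z-z^2}\le1+z$. The choice of $x_t$ makes the sum of $W_{t-1}z$ over all experts zero. Thus the total weight never increases, and each $W_T$ is at most $1$.

Fix $u\in\mathcal D$. Put $E=\sum_t(h_t(y_t)-h_t(u))$ and $V=\sum_tv_t(u)\le T$. The inequality $W_T\le1$ becomes

$$\eta\widetilde R(u)-\eta^2V\le\ln(1/\pi)+E. \tag{5}$$

**Expert regret.** Projection does not increase the distance to $u$, so

$$2\nabla_t^\top(y_t-u)\le\|y_t-u\|_{Z_t}^2-\|y_{t+1}-u\|_{Z_t}^2+\|\nabla_t\|_{Z_t^{-1}}^2 .$$

Each $h_t$ has a constant Hessian $J_t$. Expanding $h_t$ at $y_t$ and summing gives

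$$2E\le u^\top Z_0u+\sum_t(y_t-u)^\top(Z_t-Z_{t-1}-J_t)(y_t-u)+\sum_t\|\nabla_t\|_{Z_t^{-1}}^2 .$$

- For type $c$, the three terms are at most $0$, $\eta\sqrt T$ and $2\eta\sqrt T$. Hence $E\le3/4$.
- For type $s$, the first two terms vanish, and $\|\nabla_t\|^2\le(7\eta/5)^2\le2\eta^2$. Hence $2E\le1+\ln T$.
- For type $\ell$, we have $\nabla_t=\theta_t\eta g_t$ with $|\theta_t|\le7/5$. It follows that $Z_t-Z_{t-1}\preceq J_t$ and $Z_T\preceq(1+T/64)Z_0\preceq TZ_0$. Moreover,
$$\gamma\|\nabla_t\|_{Z_t^{-1}}^2=1-\frac{\det Z_{t-1}}{\det Z_t}\le\ln\frac{\det Z_t}{\det Z_{t-1}}.$$
Hence $E\le(1+d\ln T)/(2\gamma)\le10d\ln T$.

**Choice of rate.** For type $c$, (5) gives $\widetilde R(u)\le2(1+\ln3)\sqrt T$. For types $s$ and $\ell$, it gives $\widetilde R(u)\le\eta V+Q/\eta$ at every grid point, with $Q=A$ and $Q=B$ respectively.

Let $\hat\eta=\sqrt{Q/V}\ge1/\sqrt T$, with $\hat\eta=\infty$ if $V=0$. The largest grid point not exceeding $\hat\eta$ exists, and it either equals $1/5$ or exceeds $\hat\eta/2$. At this point, $\widetilde R(u)\le3\sqrt{VQ}+5Q$. Taking $u=x_*$ proves (3). $\blacksquare$
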